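# On Lattice Approximation of M♮-convex Functions: A Square-Root Law for Minimizers in Four or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how closely a 1-Lipschitz M♮-convex function of $n$ real variables can be approximated by an M♮-convex function on the lattice $h\mathbb Z^n$. The error is the Hausdorff distance between the graphs of the subdifferentials, which compares the minimizers under all linear perturbations. For each fixed $n\ge4$, the worst-case error of the best approximation has order exactly $h^{1/2}$. It has order $h$ if and only if $n\le2$. Consequently, for $n\ge4$, an M♮-convex function cannot in general be transferred to a lattice twice as coarse with an error of boundedly many lattice steps. For $n\ge6$, first-order accuracy fails for function values as well: the worst-case error on a cube lies between the orders $h^{4/5}/\log^2(1/h)$ and $h^{1/2}$.

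**Keywords:** Discrete convex analysis, M-convex function, L-convex function, discretization, scaling, proximity

## 1. Introduction

Discrete convex analysis [7] has a theory for real variables and a theory for integer variables. For L♮-convex functions it is easy to pass from the first to the second. The restriction to a lattice $h\mathbb Z^n$ is again L♮-convex, and its minimizers lie within $nh$ of the continuous ones [6].

For M♮-convex functions, restriction does not work. Murota [8] exhibited a quadratic counterexample in three variables. He then used conjugacy to show that every closed proper M♮-convex function is nevertheless a limit of polyhedral ones. His approximants need not have their vertices on a lattice, and no rate is given. The same difficulty appears within the discrete theory, where M♮-convexity is not preserved by scaling [4, 9]. The proximity theorem of [5] applies when a discrete and a continuous M-convex function already agree on the lattice. It does not provide a discrete partner for a given continuous function.

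These counterexamples rule out only restriction, so one may hope that another construction attains the error $O(h)$. This is true for polymatroids: one adds a strictly submodular function to the rank function and rounds (see, e.g., [2, Section 6]). We show that for functions no construction does so.

Let $e_n(h)$ be the worst-case distance from a 1-Lipschitz M♮-convex function on $\mathbb R^n$ to the M♮-convex functions on $h\mathbb Z^n$, measured between the graphs of the subdifferentials. For fixed $n$ and $h\to0$ we prove the following.

| Number of variables | Order of $e_n(h)$ |
|---|---|
| $n\le2$ | exactly $h$ |
| $n=3$ | between $h^{2/3}$ and $h^{1/2}$ |
| $n\ge4$ | exactly $h^{1/2}$ |

Thus first-order accuracy is lost precisely in the dimension of Murota's example. In economic terms, take four divisible substitute goods and cut each into lots of size $1/N$. There is a demand that every M♮-concave valuation of the lots misses, at some price, by a number of lots of order $\sqrt N$. We also consider uniform approximation of values, the notion used in [8], and show that the error $O(h)$ is unattainable for $n\ge6$.

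The upper bounds combine the conjugacy method of [8] with the rounding device just mentioned. The lower bounds are the main contribution. They use L♮-convex functions for which certain submodular inequalities are tight. Every L♮-convex approximant must nearly preserve these equalities. We arrange the equalities so that a difference of two slopes is forced to be close to $h/2$, whereas the conjugate of a function on $h\mathbb Z^n$ has all its slopes in $h\mathbb Z$.

Section 2 collects the facts we need. Section 3 treats minimizers (Theorems 3.1 and 3.2, Corollary 3.3), and Section 4 treats function values (Theorems 4.1 and 4.2).

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while $c_n$ and $C_n$ may depend on $n$. We write $\chi_S$ for the characteristic vector of $S$, $\chi_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-one vector. Distances between points are taken in the maximum norm. Lipschitz constants refer to the $\ell_1$-norm.

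### 2.1. Distance between convex functions

For a closed proper convex function $f$, let $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ and
$$\Gamma(f)=\{(x,p)\mid x\text{ minimizes }f-\langle p,\cdot\rangle\}.$$
This is the graph of $\partial f$. We define $\operatorname{dist}(f,F)$ to be the Hausdorff distance between $\Gamma(f)$ and $\Gamma(F)$ in $\mathbb R^{2n}$. Recall that $(x,p)\in\Gamma(f)$ if and only if $(p,x)\in\Gamma(f^\bullet)$.

### 2.2. L♮-convex functions

A convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *L♮-convex* if, for all $q,d\in\mathbb R^n$ and $\alpha\ge0$,
$$g(q+d)+g(q)\ge g(q+d')+g(q+d''),\qquad d'=(d-\alpha\mathbf 1)^+,\quad d''=d-d'. \tag{2.1}$$
We call this inequality (2.1) *for the triple* $(q+d,q,\alpha)$. A function on $\delta\mathbb Z^n$ is L♮-convex if (2.1) holds for $q,d\in\delta\mathbb Z^n$ and $0\le\alpha\in\delta\mathbb Z$. With the convention $d_0=d'_0=d''_0=0$, we have
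$$(d'_i-d'_j)(d''_i-d''_j)\ge0\qquad(0\le i,j\le n). \tag{2.2}$$

**Lemma 2.1.**
(1) *Suppose that the Hessian of a smooth function $g$ has nonpositive off-diagonal entries and nonnegative row sums on a box. Then $g$, set equal to $+\infty$ outside the box, is L♮-convex.*

(2) *Let $G$ be L♮-convex and finite on a box, and let $\lambda>0$. Within the box, $G(p+\lambda\chi_S)-G(p)$ is nonincreasing in $p_i$ for $i\notin S$ and nondecreasing in $p_i$ for $i\in S$.*

*Proof.* (1) The Hessian is a nonnegative combination of the matrices $\chi_i\chi_i^\top$ and $(\chi_i-\chi_j)(\chi_i-\chi_j)^\top$, so $g$ is convex. If $q$ and $q+d$ are in the box, so is $q+\sigma d'+\tau d''$ for $\sigma,\tau\in[0,1]$. By (2.2), the mixed derivative of $g$ in $(\sigma,\tau)$ is nonnegative. Integration gives (2.1).

(2) For $\tau>0$, use the triple $(p+\lambda\chi_S,\,p+\tau\chi_i,\,0)$ if $i\notin S$, and the triple $(p+\lambda\chi_S+\tau\chi_i,\,p,\,\lambda)$ if $i\in S$. □

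### 2.3. M♮-convex functions and conjugacy

A convex function $f$ on $\mathbb R^n$ is *M♮-convex* if it has the following property. Whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is an index $j$, either with $x_j<y_j$ or equal to $0$ (where $\chi_0=0$), such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))$$
for all small $\alpha\ge0$. A function on $h\mathbb Z^n$ is M♮-convex if this holds with $\alpha=h$. We identify such a lattice function with its convex closure, which extends it. Our two classes are:

- $\mathcal M_n$, the 1-Lipschitz M♮-convex functions $\mathbb R^n\to\mathbb R$;
- $\mathcal D_n(h)$, the M♮-convex functions $h\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ with nonempty effective domain.

**Theorem 2.2** ([10, Theorem 1.1], [7, Chapters 6–8]).
(1) *Conjugation is a bijection between closed proper M♮-convex functions and closed proper L♮-convex functions.*

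(2) *The convex closure $\bar\gamma$ of an L♮-convex function $\gamma$ on $\delta\mathbb Z^n$ is its linear interpolation on the Freudenthal triangulation. If $\operatorname{dom}\gamma$ is nonempty and bounded and the finite values of $\gamma$ lie in $\delta h\mathbb Z$, then $\bar\gamma^\bullet\in\mathcal D_n(h)$.*

(3) *If $F\in\mathcal D_n(h)$, then $F^\bullet$ is L♮-convex, and each set $\arg\min(F-\langle p,\cdot\rangle)$ is the convex hull of its lattice points.*

By (1), $\mathcal M_n$ consists of the conjugates of the closed proper L♮-convex functions with domain in $[-1,1]^n$. In (3), on the interior of its domain, $F^\bullet$ is locally a maximum of finitely many affine functions with gradients in $h\mathbb Z^n$. Its slopes along coordinate lines therefore lie in $h\mathbb Z$.

## 3. Approximation of Minimizers

### 3.1. Theorems

The quantity of interest is
$$e_n(h)=\sup_{f\in\mathcal M_n}\ \inf_{F\in\mathcal D_n(h)}\operatorname{dist}(f,F).$$

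**Theorem 3.1.** *Let $0<h\le1$.*
(1) *For every $f\in\mathcal M_n$ there is $F\in\mathcal D_n(h)$ with $\operatorname{dist}(f,F)\le C_nh^{1/2}$.*

(2) *If $n\le2$, then $h/2\le e_n(h)\le Ch$.*

*Proof.* See Section 3.2.1. □

**Theorem 3.2.** *Let $n\ge3$. For every sufficiently small $h>0$ there is $f\in\mathcal M_n$, depending on $h$, such that all $F\in\mathcal D_n(h)$ satisfy*
$$\operatorname{dist}(f,F)\ge\begin{cases}c\,h^{2/3}&(n=3),\\ c\,h^{1/2}&(n\ge4).\end{cases}$$

*Proof.* See Section 3.2.2. □

**Corollary 3.3.** *Let $n\ge4$. For every sufficiently small $h>0$ there is $F\in\mathcal D_n(h)\cap\mathcal M_n$ such that $\operatorname{dist}(F,F')\ge c_nh^{1/2}$ for all $F'\in\mathcal D_n(2h)$.*

*Proof.* See Section 3.2.3. □

**Remark 3.1.** The error in Corollary 3.3 amounts to $c_nh^{-1/2}$ lattice steps. Hence no operation that replaces scaling by the factor two can both preserve M♮-convexity and keep the minimizers of all linear perturbations within a number of steps depending only on $n$.

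**Remark 3.2.** For finite L♮-convex functions, restriction to the lattice has error at most $C_nh$ in every dimension, by Lemmas 3.4 and 3.5 below. The exact order of $e_3(h)$ remains open.

### 3.2. Proofs

#### 3.2.1. Proof of Theorem 3.1

**Lemma 3.4.** *Let $f$ and $F$ be closed proper convex functions. If every point of $\Gamma(F)$ is within $\varepsilon$ of $\Gamma(f)$, then $\operatorname{dist}(f,F)\le(1+2\sqrt n)\varepsilon$.*

*Proof.* Let $(x,p)\in\Gamma(f)$. Minimizing $F(y)+\frac12\|y-x-p\|_2^2$ gives $(x',p')\in\Gamma(F)$ with $x'+p'=x+p$. Take $(x'',p'')\in\Gamma(f)$ within $\varepsilon$ of this point. Monotonicity of $\partial f$ yields
$$\|x''-x\|_2^2+\|p''-p\|_2^2\le\|x''+p''-x-p\|_2^2\le4n\varepsilon^2.\qquad\square$$

The next lemma is essentially the proximity theorem of [6]. We prove the form that we use.

**Lemma 3.5.** *Let $g$ be a closed L♮-convex function whose domain meets $\delta\mathbb Z^n$, and let $\gamma$ be its restriction to $\delta\mathbb Z^n$. If $(p,x)\in\Gamma(\bar\gamma)$, then $(p',x)\in\Gamma(g)$ for some $p'$ within $(n+1)\delta$ of $p$.*

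*Proof.* Subtracting a linear function, we assume $x=0$. By Theorem 2.2(2), some lattice point $q$ within $\delta$ of $p$ minimizes $\gamma$.

Let $y=q+d\in\operatorname{dom}g$ with $\|d\|_\infty>n\delta$. Since $g(-\,\cdot)$ is also L♮-convex, we may assume $\max_i d_i>n\delta$. The numbers $0,d_1^+,\dots,d_n^+$ then leave a gap longer than $\delta$. So there is $\alpha\ge0$ such that $S=\{i\mid d_i>\alpha\}$ is nonempty and $d_i\ge\alpha+\delta$ on $S$.

Put $w=q+(d-\alpha\mathbf 1)^+$, which lies in $\operatorname{dom}g$ by (2.1). The triples $(w,q,\delta)$ and $(y,w-\delta\chi_S,\alpha)$ give
$$\begin{aligned}g(w)+g(q)&\ge g(w-\delta\chi_S)+g(q+\delta\chi_S),\\ g(y)+g(w-\delta\chi_S)&\ge g(w)+g(y-\delta\chi_S).\end{aligned}$$
Adding these and using $g(q+\delta\chi_S)\ge g(q)$, we obtain $g(y-\delta\chi_S)\le g(y)$. This step reduces $\|y-q\|_1$ by at least $\delta$. Hence the infimum of $g$ equals its infimum over the box of radius $n\delta$ about $q$, where it is attained. □

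**Lemma 3.6.** *Let $Q(p)=\sum_{0\le i<j\le n}(p_i-p_j)^2$, where $p_0=0$. If $\gamma$ is L♮-convex on $\mathbb Z^n$, then so is $\lfloor\gamma\rfloor+Q$.*

*Proof.* For $Q$, the left side of (2.1) exceeds the right side by $2\sum_{i<j}(d'_i-d'_j)(d''_i-d''_j)$. If $d_i>\alpha>d_j$ for some $i,j\in\{0,\dots,n\}$, this is at least $2$, which covers the loss from rounding. Otherwise $d'=0$ or $d''=0$, and (2.1) is trivial. □

We now prove (1). Put $\delta=h^{1/2}$. The function $f_1=f+\delta\|\cdot\|_1$ is M♮-convex, and $\operatorname{dist}(f,f_1)\le\delta$. Its conjugate $g$ has domain $\operatorname{dom}f^\bullet+[-\delta,\delta]^n$, which meets $\delta\mathbb Z^n$ and lies in $[-2,2]^n$. Let $\gamma$ be the restriction of $g$ to $\delta\mathbb Z^n$, and define
$$\gamma_1=\delta h\Big\lfloor\frac{\gamma}{\delta h}\Big\rfloor+\frac h\delta Q,\qquad G=\bar\gamma_1,\qquad F=G^\bullet. \tag{3.1}$$
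Lemma 3.6 and Theorem 2.2(2) show that $F\in\mathcal D_n(h)$.

Extend $\gamma_1-\gamma$ to $\delta\mathbb Z^n\cap[-2,2]^n$ by using $(h/\delta)Q$ outside $\operatorname{dom}\gamma$. Its increments along coordinate edges are at most $C_nh$ in absolute value. Since $G$ and $\bar\gamma$ are interpolated on the same triangulation, $G-\bar\gamma$ is $L$-Lipschitz on their common domain, where $L=C_nh/\delta$.

Let $(x,p)\in\Gamma(F)$. Then $p$ minimizes $\bar\gamma-\langle x,\cdot\rangle+L\|\cdot-p\|_1$. Thus $(p,x')\in\Gamma(\bar\gamma)$ for some $x'$ within $L$ of $x$. By Lemma 3.5, $(x',p)$ is within $(n+2)\delta$ of $\Gamma(f)$. Lemma 3.4 completes the proof of (1).

For (2), note that the two notions of convexity coincide for $n=1$. For $n=2$ they are interchanged by $(x_1,x_2)\mapsto(x_1,-x_2)$. This is standard for lattice functions and polyhedral functions (see [7] and [3, Remark 2.2]). It follows that $f(x_1,-x_2)$ is L♮-convex for every $f\in\mathcal M_2$, because $f$ is a pointwise limit of polyhedral M♮-convex functions [8, Theorem 4.2] and (2.1) survives pointwise limits. Hence the restriction of $f$ to $h\mathbb Z^n$ is in $\mathcal D_n(h)$. Lemmas 3.4 and 3.5 give $e_n(h)\le Ch$.

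Finally, let $f(x)=\|x-\frac h2\mathbf 1\|_1$ and suppose $\operatorname{dist}(f,F)<h/2$. By Theorem 2.2(3), $\Gamma(F)$ contains a point $(x,p)$ with $x\in h\mathbb Z^n$ and $\|p\|_\infty<1/2$. Every $(x',p')\in\Gamma(f)$ with $\|p'\|_\infty<1$ has $x'=\frac h2\mathbf 1$. So $(x,p)$ is at distance at least $h/2$ from $\Gamma(f)$, a contradiction.

#### 3.2.2. Proof of Theorem 3.2

We use the following case of the Calderón–Zygmund theorem [11, Chapters II and III]. The operators $R_{ij}$ on $\mathbb R^2$ with Fourier multipliers $\xi_i\xi_j/|\xi|^2$ satisfy
$$m\cdot\operatorname{area}\{|R_{ij}\varphi|>m\}\le C\|\varphi\|_{L^1}\qquad(m>0). \tag{3.2}$$

**Lemma 3.7.** *Let $X(s,v)$ and $P(s,v)$ be measurable functions on $\Omega=(-\frac12,\frac12)^2$ with $|X|,|P|\le\varepsilon$. Suppose that*

- *$\partial_sX$ and $\partial_vP$ are measures of total variation at most $\alpha_1$ and $\alpha_2$, respectively;*
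- *$\partial_vX$ and $\partial_sP$ are integrable functions with $\|\partial_vX-\partial_sP\|_{L^1}\le\alpha_3$;*
- *$|\partial_vX|\ge m$ almost everywhere.*

*Then, with an absolute constant $C_0\ge1$,*
$$m\le C_0\Big(\sqrt{(\alpha_1+\varepsilon)(\alpha_2+\varepsilon)}+\alpha_3+\varepsilon\Big).$$

*Proof.* First let $X$ and $P$ be smooth with compact support in $\mathbb R^2$, and put $Z=\partial_vX-\partial_sP$. Then
$$\Delta\,\partial_vX=\partial_s\partial_v(\partial_sX+\partial_vP)+\partial_v^2Z,$$
so $\partial_vX=R_{12}(\partial_sX+\partial_vP)+R_{22}Z$. Apply this identity and (3.2) to the pair $X(\lambda s,v)$, $\lambda^{-1}P(\lambda s,v)$. For every $\lambda>0$ we get
$$m\cdot\operatorname{area}\{|\partial_vX|>m/2\}\le C\big(\lambda\|\partial_sX\|_{L^1}+\lambda^{-1}\|\partial_vP\|_{L^1}+\|Z\|_{L^1}\big). \tag{3.3}$$

In the general case, multiply $X$ and $P$ by a fixed smooth cutoff supported in $\Omega$ and equal to $1$ on $[-\frac14,\frac14]^2$. This increases each $\alpha_i$ by at most $C\varepsilon$. Then mollify. The three norms do not increase, and $\partial_vX$ converges in $L^1$. So the area in (3.3) has lower limit at least $1/4$. Optimizing over $\lambda$ proves the lemma. □

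Fix $\eta=1/(72C_0)$. We treat $n=3$ and $n=4$ together. For $n>4$, let the function $g$ below be constant in the extra variables on $[-1,1]^n$, and set those variables to zero in Step 4.

**Step 1: a periodic pattern.** Define a continuous function $b$ on $\mathbb R^2$ by
$$b(v,z)=\max\Big\{0,\ v-1,\ \frac{v+\min(z,0)}2\Big\}\quad(0\le v\le2),\qquad b(v+2,z)=b(v,z)+1.$$
Thus $b(v,z)=v/2$ for $z\ge0$, while $b(\cdot,-1)$ is a staircase with slopes $0$ and $1$. For $n=4$, write $q=(u,v,z)$ and put
$$\psi_0(q)=b(v,z)+\tfrac12\max\{0,\min(u,z)\}.$$
For $n=3$, write $q=(u,v)$ and use the same formula with $z=u$. In both cases $\psi_0$ is piecewise linear, and its partial derivatives are nonnegative with sum at most $1$.

For $j\in\mathbb Z$ let $A_j=(2,2j,4)$ and $B_j=(4,2j,4)$, with the last coordinate omitted if $n=3$. Consider the following points $q_0,\dots,q_8$, all with $z=u$.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
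|---|---|---|---|---|---|---|---|---|---|
| $u$ | 4 | 0 | −1 | −1 | −1 | −1 | −1 | 0 | 2 |
| $v-2j$ | 0 | −4 | −4 | −3 | −2 | −1 | 0 | 0 | 2 |
| $\psi_0-j$ | 2 | −2 | −2 | −2 | −1 | −1 | 0 | 0 | 2 |

For $n=4$, append $q_9=A_{j+1}$, where $\psi_0=j+2$. We obtain a chain of at most nine steps from $B_j$ to $A_{j+1}$, with $\psi_0(B_j)=\psi_0(A_{j+1})$. Each step has the form
$$(\psi_0(q_i),q_i)-(\psi_0(q_{i-1}),q_{i-1})=\pm\lambda\chi_S\quad\text{in }\mathbb R^n,\qquad0<\lambda\le4. \tag{3.4}$$

Let $\psi$ be the convolution of $\psi_0$ with a fixed smooth probability density supported in $[-\eta,\eta]^{n-1}$. It has the following properties.

- $|\psi-\psi_0|\le\eta$, and $\psi(A_{j+1})=\psi(A_j)+1$.
- Its partial derivatives are nonnegative with sum at most $1$.
- Its second derivatives are bounded by an absolute constant $M\ge1$.
- $\psi_{uv}=0$ everywhere if $n=4$, and for $u\ge1$ if $n=3$.

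**Step 2: the function $f$.** On $[-1,1]^n$ define
$$g(s,q)=a\Big(\frac{s^2}2-rs\,\psi(q/r)\Big)+H(q).$$
For $n=4$ take $a=r=(h/2)^{1/2}$ and
$$H=\frac M2\big((u-z)^2+(v-z)^2\big)+2M\|q\|_2^2.$$
For $n=3$ take $r=(h/2)^{1/3}$, $a=r^2$, and
$$H=-Mr^2v\,\theta(u/r)+\Lambda\|q\|_2^2.$$
Here $\theta$ is a fixed smooth function with $0\le\theta'\le1$, $\theta'=1$ on $(-\infty,1]$, and $\theta'=0$ on $[2,\infty)$. The number $\Lambda$ is a large absolute constant. In both cases $ar=h/2$. We assume that $h$ is small enough that $r\le1/24$.

We check the conditions of Lemma 2.1(1). The $s$-row of the Hessian is $a(1,-\nabla\psi)$, which satisfies them. For $n=4$ we have $g_{uv}=0$ and $g_{uz},g_{vz}\le0$, and the other row sums are at least $4M-3M-1\ge0$. For $n=3$ we have $g_{uv}=-r(s\psi_{uv}+M\theta')\le0$. Apart from the term with $\Lambda$, all Hessian entries are bounded by an absolute constant, so a large $\Lambda$ makes the row sums nonnegative.

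Thus $g$ is L♮-convex and $f=g^\bullet$ belongs to $\mathcal M_n$. Moreover, the Hessian of $g$ is bounded by an absolute constant, and
$$g_{uv}=0\qquad(u\ge2r). \tag{3.5}$$

**Step 3: the error of an approximant.** Let $F\in\mathcal D_n(h)$, $G=F^\bullet$, and $\varepsilon_0=\operatorname{dist}(f,F)$. We may assume $\varepsilon_0\le1/8$. The convex set $\operatorname{dom}G$ contains a point within $1/8$ of each vertex of $[-1,1]^n$, and hence contains $[-\frac78,\frac78]^n$.

Let $p\in K=[-\frac34,\frac34]^n$ and $x\in\partial G(p)$. There is $p'$ within $\varepsilon_0$ of $p$ such that $\nabla g(p')$ is within $\varepsilon_0$ of $x$. Since the Hessian is bounded, $\|x-\nabla g(p)\|_\infty\le\varepsilon:=C\varepsilon_0$. Therefore $E=G-g$ is $\varepsilon$-Lipschitz on $K$. It remains to show that $\varepsilon\ge ca$.

**Step 4: application of Lemma 3.7.** Define $X$ and $P$ on $\Omega$ as follows. Put $X(s,2rj)=\partial_sE(s,rA_j)$ and interpolate linearly in $v$. Put
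$$P(s,v)=\frac{E(s,rB_j)-E(s,rA_j)}{2r}\qquad(2rj<v<2r(j+1)).$$
All points used here and below lie in $K$, so $|X|,|P|\le\varepsilon$.

(a) The function $\partial_sG(s,rA_j)$ is nondecreasing in $s$. It is within $\varepsilon$ of $\partial_sg(s,rA_j)$, which is affine with slope $a$. Hence we may take $\alpha_1=2a+2\varepsilon$.

(b) By Lemma 2.1(2), $G(s,rB_j)-G(s,rA_j)$ is nonincreasing in $j$. By (3.5), the same difference for $g$ is independent of $j$. So $P$ is monotone in $v$, and we may take $\alpha_2=2\varepsilon$.

(c) On the $j$th strip,
$$2r(\partial_vX-\partial_sP)=\partial_s\big(E(s,rA_{j+1})-E(s,rB_j)\big).$$
Lift the chain of Step 1 to the points $p_i(s)=\big(s+r\psi_0(q_i)-r\psi_0(q_0),\ rq_i\big)$, which lead from $(s,rB_j)$ to $(s,rA_{j+1})$. Put $G_i(s)=G(p_i(s))-G(p_{i-1}(s))$, and define $g_i$ and $E_i$ in the same way.

By (3.4) and Lemma 2.1(2), $G_i$ is monotone. Also $|E_i|\le16r\varepsilon$. Since
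$$\partial_sg(p_i(s))=a\big(s-r\psi_0(q_0)\big)+ar\big(\psi_0(q_i)-\psi(q_i)\big),$$
we have $|g_i'|\le2\eta ar$. Consequently
$$\int_{-1/2}^{1/2}|E_i'|\,ds\le\big|G_i(\tfrac12)-G_i(-\tfrac12)\big|+2\eta ar\le32r\varepsilon+4\eta ar.$$
Summing over the steps, we may take $\alpha_3=144\varepsilon+18\eta a$.

(d) We have $\partial_sg(s,rA_{j+1})-\partial_sg(s,rA_j)=-ar=-h/2$. The corresponding difference for $G$ lies in $h\mathbb Z$ for almost all $s$. Hence $|\partial_vX|\ge h/(4r)=a/2$ almost everywhere.

Lemma 3.7 and the choice of $\eta$ now give
$$\frac a4\le C_0\Big(\sqrt{3\varepsilon(2a+3\varepsilon)}+145\varepsilon\Big).$$
This forces $\varepsilon\ge ca$, and Theorem 3.2 follows.

#### 3.2.3. Proof of Corollary 3.3

Take $f$ and $c\le1$ from Theorem 3.2 and $C_n$ from Theorem 3.1. Fix $k\ge1$ with $C_n2^{-k/2}\le c/2$. Choose $F_0\in\mathcal D_n(2^{-k}h)$ with $\operatorname{dist}(f,F_0)\le c\sqrt h/2$. For as long as possible, choose $F_{i+1}\in\mathcal D_n(2^{i+1-k}h)$ with
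$$\operatorname{dist}(F_i,F_{i+1})<\frac{c\sqrt h}{2k}.$$
By the choice of $f$, this process stops at some $F_i$ with $i<k$.

Since $\operatorname{dist}(f,F_i)\le1$, the subgradients of $F_i$ lie in $[-2,2]^n$, and so does $\operatorname{dom}F_i^\bullet$. Put $\lambda=2^{k-i}$ and $F(x)=\frac\lambda2F_i(x/\lambda)$. Then $F\in\mathcal D_n(h)\cap\mathcal M_n$. This rescaling acts on graphs by $(x,p)\mapsto(\lambda x,p/2)$, and so shrinks distances by a factor of at most two. The corollary holds with $c_n=c/(4k)$.

## 4. Approximation of Function Values

### 4.1. Theorems

**Theorem 4.1.** *For $f\in\mathcal M_n$ and $0<h\le1$, the function $F$ in Theorem 3.1(1) can be chosen so that also*
$$|F(x)-f(x)|\le C_nh^{1/2}(1+\|x\|_1)\qquad(x\in\mathbb R^n).$$

*Proof.* See Section 4.2.1. □

**Theorem 4.2.** *Let $n\ge6$. For every sufficiently small $h>0$ there is $f\in\mathcal M_n$, depending on $h$, such that all $F\in\mathcal D_n(h)$ satisfy*
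$$\max_{x\in h\mathbb Z^n\cap[-1,1]^n}|F(x)-f(x)|\ge\frac{c\,h^{4/5}}{\log^2(1/h)}.$$

*Proof.* See Section 4.2.2. □

**Remark 4.1.** For L♮-convex functions the corresponding error is zero. Theorem 4.2 does not follow from Theorem 3.2, because changing a convex function by $h$ can move the graph of its subdifferential by $h^{1/2}$. We do not determine the exact exponent for function values.

### 4.2. Proofs

#### 4.2.1. Proof of Theorem 4.1

In (3.1) we have $|G-\bar\gamma|\le C_n\sqrt h$ on the common domain, so $|F-\bar\gamma^\bullet|\le C_n\sqrt h$. By Lemma 3.5, each subgradient of $\bar\gamma^\bullet$ at $x$ is within $(n+2)\delta$ of a subgradient of $f$ at the same point $x$. Thus $\bar\gamma^\bullet-f$ is $(n+2)\sqrt h$-Lipschitz. It suffices to add the constant $f(0)-\bar\gamma^\bullet(0)$ to $F$.

#### 4.2.2. Proof of Theorem 4.2

For a metric space $(V,\rho)$ and $w=(w_1,\dots,w_4)\in V^4$, put
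$$\omega(w)=\rho(w_1,w_2)+\rho(w_2,w_3)+\rho(w_3,w_4)-\rho(w_1,w_4)\ge0.$$
A *cross difference* of a function on $V^4$ is a mixed second difference in the coordinates $(1,3)$ or in the coordinates $(2,4)$. All cross differences of $\omega$ vanish.

The next lemma adapts the known fact that the metric of $K_{2,3}$ spans an extreme ray of the metric cone (see [1]).

**Lemma 4.3.** *Let $V$ be the graph $K_{2,3}$ with parts $\{o,m\}$ and $\{m^1,m^2,m^3\}$, with its shortest-path metric. For functions $Y$ on $V^4$, the expression*
$$Y(o,m,o,o)-2Y(o,m^1,o,o)$$
*is a fixed linear combination of cross differences of $Y$ and of values $Y(w)$ with $\omega(w)=0$.*

*Proof.* By linear algebra, it suffices to show that the expression vanishes when all these cross differences and values vanish. In that case
$$Y(w)=D_1(w_1,w_2)+D_2(w_2,w_3)+D_3(w_3,w_4)-D_4(w_1,w_4).$$
Moving functions of one variable from each term to the next, we may assume that $D_1,D_2,D_3$ vanish on the diagonal. The zeros $(x,y,y,y)$, $(x,x,y,y)$ and $(x,x,x,y)$ of $\omega$ then give $D_1=D_2=D_3=D_4$.

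Put $\sigma(x,y)=D_1(x,y)+D_1(y,x)=Y(x,y,x,x)$. If $y$ is on a shortest path from $x$ to $z$, the zeros $(x,y,z,z)$ and $(z,y,x,x)$ give $\sigma(x,z)=\sigma(x,y)+\sigma(y,z)$. With $\alpha_i=\sigma(o,m^i)$ and $\beta_i=\sigma(m^i,m)$, we obtain
$$\alpha_i+\beta_i=\sigma(o,m),\qquad\alpha_i+\alpha_j=\sigma(m^i,m^j)=\beta_i+\beta_j\quad(i\ne j).$$
Hence $\alpha_i+\alpha_j=\sigma(o,m)$ for all $i\ne j$, and so $2\alpha_1=\sigma(o,m)$. □

We also need a standard interpolation inequality.

**Lemma 4.4.** *If $\varphi$ is continuous and piecewise linear on an interval of length $1$, then for $0<\lambda\le1$,*
$$\int|\varphi'|\le C\Big(\lambda^{-1}\int|\varphi|+\lambda\operatorname{Var}\varphi'\Big).$$

*Proof.* Split the interval into pieces $I$ of length between $\lambda/2$ and $\lambda$. In each outer third of $I$, choose a point where $|\varphi|$ is at most its mean on that third. The chord through these points has slope at most $C\lambda^{-2}\int_I|\varphi|$ in absolute value. On $I$, $\varphi'$ differs from this slope by at most its variation on $I$. Integrate and sum. □

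It suffices to treat $n=6$. For larger $n$, let $f$ be independent of the extra variables and restrict $F$ to the subspace where they vanish. Let $T$ be a large integer, to be fixed in Step 2.

**Step 1: a metric space and its random embeddings.** Start with an edge $om_0$ of length $1$. For $k=0,\dots,T-1$, replace the edge $om_k$ by three paths, each with two edges of length $2^{-k-1}$. Call their midpoints the vertices of level $k+1$, and name one of them $m_{k+1}$. The vertex $m_0$ has level $0$.

Let $(V,\rho)$ be the resulting shortest-path metric space. A vertex of level $k$ is at distance $2^{-k}$ from $o$. Let $V_k$ consist of $o$, $m_k$ and the three vertices of level $k+1$. It is a scaled copy of $K_{2,3}$.

Next we define *blocks* in $[0,1]$. The block of level $0$ is $[0,1]$. A block of level $k\le T$ has length $(T+1-k)2^{-k}/(T+1)$. It consists of an initial interval of length $2^{-k}/(T+1)$, followed by two blocks of level $k+1$ if $k<T$.

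In the interior of this initial interval place one smooth bump for each vertex of level $k$. The bumps have disjoint supports and values in $[0,1]$. Each equals $1$ at a marked point, and its $j$th derivative is at most $C(T2^k)^j$ in absolute value for $j=1,2$. For $x\ne o$ let $\pi_x$ be the sum of all bumps belonging to $x$, and let $\pi_o=1-\sum_{x\ne o}\pi_x$. Define
$$\tilde\omega(q)=\sum_{w\in V^4}\omega(w)\prod_{i=1}^4\pi_{w_i}(q_i)\qquad(q\in\mathbb R^4).$$
Then $0\le\tilde\omega\le6$ and $\partial_1\partial_3\tilde\omega=\partial_2\partial_4\tilde\omega=0$. Moreover,
$$|\partial_i\tilde\omega|\le CT,\qquad|\partial_i\partial_j\tilde\omega|\le CT^22^T. \tag{4.1}$$
To see this, consider one of the four terms of $\tilde\omega$. Suppose its two arguments lie in bumps $\beta$ and $\hat\beta$ belonging to vertices $x$ and $y$ of levels $k$ and $l$. Up to sign, the term is
$$2^{-k}\beta+2^{-l}\hat\beta+\big(\rho(x,y)-2^{-k}-2^{-l}\big)\beta\hat\beta.$$
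The last coefficient is at most $2\cdot2^{-\max(k,l)}$ in absolute value, which gives (4.1). An argument outside all bumps corresponds to $\beta=0$ or $\hat\beta=0$.

Choose a block of level $T$ uniformly at random. Let $\iota(o)$ be its left endpoint. For $x$ of level $k$, let $\iota(x)$ be the marked point for $x$ in the level-$k$ block containing the chosen one. Then $\iota(V_k)$ lies in a single level-$k$ block, which is uniformly distributed among the $2^k$ such blocks. Take four independent copies $\iota_1,\dots,\iota_4$, and write $\iota w=(\iota_1(w_1),\dots,\iota_4(w_4))$. We always have $\tilde\omega(\iota w)=\omega(w)$.

**Step 2: the function $f$.** Put
$$J=\lceil2^{T/2}T^{-3/2}\rceil,\qquad a=J2^Th/4.$$
For $(s,t,q)\in[-1,1]^6$, with $q_5=q_1$, define
$$\begin{aligned}g(s,t,q)={}&-ast\,\tilde\omega(q)+\Lambda aT\Big(s^2+t^2+\sum_{i=1}^4\big((s-q_i)^2+(t-q_i)^2\big)\Big)\\&+\Lambda aT^22^T\sum_{i=1}^4\big(q_i^2+(q_i-q_{i+1})^2\big).\end{aligned}$$
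Here $g_{st}=-a\tilde\omega\le0$ and $g_{q_1q_3}=g_{q_2q_4}=0$. By (4.1), a large absolute constant $\Lambda$ makes the other off-diagonal Hessian entries nonpositive and all row sums nonnegative. So $g$ is L♮-convex, and $f=g^\bullet\in\mathcal M_6$.

We have $|\partial_sg|\le CaT$ and $\|\nabla g\|_\infty\le C_1T^22^{5T/2}h$, with an absolute constant $C_1$. Let $T$ be the largest integer for which $C_1T^22^{5T/2}h\le1$. For small $h$,
$$T\le C\log(1/h),\qquad2^{T/2}\ge c\,(hT^2)^{-1/5}. \tag{4.2}$$

Let $F\in\mathcal D_6(h)$ have finite error $\varepsilon_0$ in the theorem. The restriction of $F$ to the lattice points of $[-1,1]^6$ is M♮-convex. Let $G$ be its conjugate. Since $\|\nabla g\|_\infty\le1$, the supremum defining $g(p)=f^\bullet(p)$ is attained in $[-1,1]^6$ for each $p$ in this cube. The function being maximized is 2-Lipschitz, so
$$|G-g|\le\varepsilon:=\varepsilon_0+12h\qquad\text{on }[-1,1]^6.$$
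We claim that
$$\varepsilon\ge c\,h\,2^{T/2}T^{-3/2}. \tag{4.3}$$
By (4.2), the right side is at least $c\,h^{4/5}T^{-19/10}$, so the claim implies the theorem.

If $\varepsilon>a$, then (4.3) is clear. Assume $\varepsilon\le a$. Convexity of $G$ then gives $|\partial_sG|\le CaT$ for $|s|\le1/2$. Thus the variation of $\partial_sG$ on $[-\frac12,\frac12]$ is at most $D:=CaT$, where we may take $D\ge\varepsilon$.

**Step 3: three estimates.** Let $t$ be uniform on $\{0,1/J,\dots,(J-1)/J\}$, independently of the embeddings. For $w\in V^4$ define the random function
$$Y_w(s)=G(s,t,\iota w)-G(s,t+1/J,\iota w).$$
It is nondecreasing by Lemma 2.1(2), and its slopes lie in $h\mathbb Z$. The same expression for $g$ is affine in $s$ with slope $a\omega(w)/J$. We use the seminorm
$$N(\varphi)=\mathbb E\int_{-1/2}^{1/2}|\varphi'(s)|\,ds.$$

(a) *If $\omega(w)=0$, then $N(Y_w)\le4\varepsilon/J$.*

By monotonicity, $N(Y_w)=\mathbb E[Y_w(\frac12)-Y_w(-\frac12)]$. The sum over $t$ telescopes to an alternating sum of four values of $G$. The corresponding sum for $g$ is zero.

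(b) *Every cross difference $Z$ of $(Y_w)_{w\in V_k^4}$ satisfies $N(Z)\le C2^{-k}\sqrt{\varepsilon D}$.*

By symmetry consider the coordinates $(1,3)$, and fix $s,t,\iota_2,\iota_4$. For a rectangle in the $(q_1,q_3)$-plane, let $\mu$ be minus the mixed difference of $G$ over it. This quantity is nonnegative and additive. Also $\mu([0,1]^2)\le4\varepsilon$, because $g_{q_1q_3}=0$.

The rectangle occurring in $Z$ lies in a product of two level-$k$ blocks. This product is uniformly distributed among $4^k$ rectangles with disjoint interiors. Applying this at $t$ and at $t+1/J$ gives $\mathbb E|Z(s)|\le8\cdot4^{-k}\varepsilon$. Since $\operatorname{Var}Z'\le8D$, Lemma 4.4 with $\lambda=2^{-k}\sqrt{\varepsilon/D}$ proves (b).

(c) *Put $\Phi_k=Y_{(o,m_k,o,o)}$. Then $N(\Phi_0-2as/J)\le C\sqrt{\varepsilon D}$.*

We have $\omega(o,m_0,o,o)=2$, so $\Phi_0$ is within $2\varepsilon$ of an affine function of slope $2a/J$. Apply Lemma 4.4 to the difference, with $\lambda=\sqrt{\varepsilon/D}$.

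**Step 4: conclusion.** Lemma 4.3 applies to each $V_k$ with the same coefficients. By (a) and (b),
$$N(\Phi_k-2\Phi_{k+1})\le C\big(\varepsilon/J+2^{-k}\sqrt{\varepsilon D}\big)\qquad(0\le k<T).$$
Multiply by $2^k$, sum over $k$, and use (c). This gives
$$N\big(2^T\Phi_T-2as/J\big)\le C\big(2^T\varepsilon/J+T\sqrt{\varepsilon D}\big).$$
The slopes of $2^T\Phi_T$ lie in $2^Th\mathbb Z$, whereas $2a/J=2^{T-1}h$. So the left side is at least $2^{T-1}h$. It follows that
$$\varepsilon\ge cJh\qquad\text{or}\qquad\varepsilon\ge\frac{c\,4^Th^2}{T^2D}\ge\frac{c\,2^Th}{T^3J}.$$
By the choice of $J$, either alternative gives (4.3). This proves Theorem 4.2.
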